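# Minimum Intervention Cover under Restricted Interventions: Characterization, Tight Bounds and NEXP-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments are costly, and many cannot be performed at all. Given a causal graph and a family of feasible interventions, a *minimum intervention cover* is a smallest subfamily that identifies every causal effect that the whole family identifies. Kandasamy, Bhattacharyya, and Honavar (2019) characterized covers when all interventions are feasible and left the restricted case open. We characterize covers for every family.

For any set of manipulable variables, we give an exact reduction to hypergraph coloring. We also find a cover within a factor $n$ of the optimum, in time polynomial in the optimum and the number $n$ of variables. A factor $n^{1-\epsilon}$ is NP-hard to achieve. Our cover has at most $(2pd+1)(q+1)^{p-1}$ interventions, where $p$ is the C-component size, $d$ the in-degree and $q$ the alphabet size. Earlier bounds were exponential in $d$.

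Finally, we show that the exact problem is NEXP-complete, even when all variables are binary and manipulable. Deciding whether four interventions suffice is NP-complete for graphs of bounded degree with C-components of size at most two.

## Introduction

Predicting the consequences of an action requires causal assumptions as well as data. In the framework of Pearl (2009), the assumptions form a *causal graph* $G$ on a set $\mathbf V$ of observable variables. Directed edges represent direct causes, and bi-directed edges represent unobservable common causes. An *intervention* $do(\mathbf s)$ holds the variables $\mathbf S$ at the values $\mathbf s$. The graph ties the outcomes of different interventions together, so a few well-chosen experiments may determine the results of all the others. We study how many experiments this takes and how hard it is to choose them.

Throughout, there are $n$ variables with $q$ values each, and $p$ is the size of the largest set connected by bi-directed edges.

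### Related Work

Identification from observational data was settled by Shpitser and Pearl (2006) and Huang and Valtorta (2006), building on Tian and Pearl (2002). Bareinboim and Pearl (2012) added experiments on a set of manipulable variables. Lee, Correa, and Bareinboim (2019) and Kivva et al. (2022) allowed an arbitrary list of target sets, each available at all of its values. Akbari, Etesami, and Kiyavash (2022) studied the cheapest experiments that identify one given effect, and proved that problem NP-complete.

The closest work is that of Kandasamy, Bhattacharyya, and Honavar (2019), hereafter KBH. They introduced minimum intervention covers, in which different values of the same targets count as different experiments. Assuming that every variable is manipulable, they characterized covers through structures called *bushes* and reduced the problem to coloring a graph of possibly exponential size. For total degree $d$, their Lemma 8 bounds the optimum by $2^{2(p+pd^2)}q^{pd^3}+1$.

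The covering sets of Acharya et al. (2018) are also intervention covers. They have size $O(q^{pd}(3d)^p\,pd^2\log q)$ for total degree $d$, and size logarithmic in $n$ when only the in-degree is bounded. That paper also proves a lower bound of $\Omega(q^{pd-2}\log n)$ interventions for learning and testing. The lower bound does not assume positive distributions, whereas KBH and we do.

### Motivation

KBH pose the case of restricted manipulable variables as an open problem, and also ask about arbitrary feasible families. It is not enough to discard the bushes that require forbidden experiments: Example 1 shows that this can underestimate the optimum exponentially.

They also leave open whether their problem is NP-hard. They state that it is solvable in polynomial time when the degree and $p$ are bounded. Their argument bounds the size and degree of the graph to be colored, which does not make optimal coloring tractable. We show that the statement is false unless P = NP.

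### Contributions

1. A necessary and sufficient condition for a cover relative to **any** family of feasible interventions (Theorem 4). For a set of manipulable variables, it becomes a graphical criterion and yields an exact algorithm (Lemmas 5 and 6).
2. An output-polynomial algorithm with approximation ratio $n$ (Theorem 8). The exponent of $n$ cannot be lowered unless P = NP (Theorem 11).
3. The bound $(2\Delta+1)(q+1)^{p-1}$ on the optimum, where each maximal C-component has parents in at most $\Delta$ others. For $p\ge2$ this is tight within a factor of 3 (Theorems 8 and 9). For in-degree $d$ we have $\Delta\le pd$.
4. The complexity of the original problem of KBH. It is NP-complete for bounded degree and $p=2$ (Theorem 10), and NEXP-complete in general (Theorem 12).

## Preliminaries

### Probabilistic Causal Models and Causal Graphs

The directed edges of $G$ form no cycle. Every observable variable takes values in an alphabet $\Sigma$ of size $q\ge2$. A model on $G$ has independent unobservable variables $\mathbf U$, one for each bi-directed edge. Each $X\in\mathbf V$ is drawn, using private randomness, from a distribution $\Pr[x\mid \mathsf{pa}(X),\mathbf u]$. This distribution depends only on the parents of $X$ and on the unobservables of the edges at $X$. All models are positive: $\Pr[\mathbf v]>0$ for every $\mathbf v$.

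### Notation

Bold capitals denote sets of variables, and bold lowercase letters denote their values. Assignments are *consistent* if they agree wherever both are defined. We write $\mathsf{Pa}(\mathbf B)$ for the parents of $\mathbf B$ outside $\mathbf B$. We write $\mathsf N(\mathbf B)$ for the vertices outside $\mathbf B$ that have a bi-directed edge to $\mathbf B$.

### Interventions and Identifiability

The intervention $do(\mathbf s)$ *targets* $\mathbf S$ and reveals the distribution $\Pr[\mathbf V\setminus\mathbf S\mid do(\mathbf s)]$. Observation, $do(\emptyset)$, counts as one intervention. A quantity is *identifiable* from a set $\mathcal I$ of interventions if any two models on $G$ that agree on the distributions revealed by $\mathcal I$ also agree on the quantity.

**Definition 1 (Intervention cover).** Let $\mathcal F$ be a family of interventions, called *feasible*. A set $\mathcal I\subseteq\mathcal F$ is a *cover* if the distribution of every member of $\mathcal F$ is identifiable from $\mathcal I$.

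Equivalently, $\mathcal I$ and $\mathcal F$ identify the same quantities. For $\mathbf Z\subseteq\mathbf V$, let $\mathcal F_{\mathbf Z}$ consist of all interventions whose targets lie in $\mathbf Z$. Let $\mathsf{mic}(G,\mathbf Z)$ be the least size of a cover for $\mathcal F_{\mathbf Z}$. The problem of KBH concerns $\mathsf{mic}(G):=\mathsf{mic}(G,\mathbf V)$.

### C-Component Factorization

A *C-component* is a nonempty set that is connected by the bi-directed edges inside it. Let $C(\mathbf W)$ be the partition of $\mathbf W$ into C-components that are maximal in $\mathbf W$. Define

$$Q[\mathbf W](\mathbf v):=\Pr[\mathbf w\mid do(\mathbf v\setminus\mathbf w)]=\mathbb E_{\mathbf U}\prod_{X\in\mathbf W}\Pr[x\mid\mathsf{pa}(X),\mathbf U].\tag{1}$$

This depends only on the values of $\mathbf W\cup\mathsf{Pa}(\mathbf W)$. It is at least $\Pr[\mathbf v]$, and so it is positive.

**Lemma 1 (Tian and Pearl 2002).** *Let $\mathbf W\subseteq\mathbf V$.*

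*(a) $Q[\mathbf W]=\prod_{\mathbf B\in C(\mathbf W)}Q[\mathbf B]$.*

*(b) If $\mathbf W'\subseteq\mathbf W$ has no parent in $\mathbf W\setminus\mathbf W'$, then $Q[\mathbf W']=\sum_{\mathbf w\setminus\mathbf w'}Q[\mathbf W]$.*

*(c) If $\mathbf B\in C(\mathbf W)$, then $Q[\mathbf B]=\prod_{X\in\mathbf B}Q[\mathbf W_{\le X}]/Q[\mathbf W_{<X}]$. The subscripts denote initial segments of $\mathbf W$ in a topological order.*

We use the hedges of Shpitser and Pearl (2006) in the form given by Akbari, Etesami, and Kiyavash (2022).

**Definition 2 (Hedge).** A *hedge* for a C-component $\mathbf B$ is a C-component $\mathbf F\supsetneq\mathbf B$ in which every vertex has a directed path to $\mathbf B$ inside $\mathbf F$.

Every hedge for $\mathbf B$ meets $\mathsf N(\mathbf B)$. The next lemma is the standard identification procedure, applied at a single value of the targets.

**Lemma 2.** *Let $\mathbf B\subseteq\mathbf W$ be a C-component. One can test in polynomial time whether $\mathbf W$ contains a hedge for $\mathbf B$. If it contains none, then for each $\mathbf v$ the distribution $\Pr[\mathbf W\mid do(\mathbf v\setminus\mathbf w)]$ determines $Q[\mathbf B](\mathbf v)$.*

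*Proof.* Start from $\mathbf W$. Alternately replace the current set by its maximal C-component containing $\mathbf B$, and by the vertices that have a directed path to $\mathbf B$ inside it. Both steps retain $\mathbf B$ and every hedge contained in $\mathbf W$. The process stops at $\mathbf B$ or at a hedge.

By Lemma 1(b) and (c), we can compute $Q$ of each new set at all assignments that agree with $\mathbf v$ outside $\mathbf W$. Only variables of $\mathbf W$ are ever summed out. □

## Minimum Intervention Cover

**Overview:** We first determine when a set of interventions identifies a given local distribution. We then select the local distributions that no feasible experiment yields indirectly, and show that a cover must obtain exactly these. For a set of manipulable variables, we read them off the graph.

**Definition 3.** A *local distribution* $(\mathbf B,\pi)$ is the distribution $\Pr[\mathbf B\mid do(\pi)]$, where $\mathbf B$ is a C-component and $\pi$ is an assignment of $\mathsf{Pa}(\mathbf B)$. Suppose that $\mathbf S\cap\mathbf B=\emptyset$ and that $\mathbf s$ is consistent with $\pi$. Then $do(\mathbf s)$

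- *resolves* $(\mathbf B,\pi)$ if $\mathbf S$ meets every hedge for $\mathbf B$;
- *isolates* $(\mathbf B,\pi)$ if $\mathsf N(\mathbf B)\subseteq\mathbf S$, that is, if $\mathbf B\in C(\mathbf V\setminus\mathbf S)$.

Isolating implies resolving.

**Lemma 3.** *A local distribution is identifiable from $\mathcal I$ if and only if some member of $\mathcal I$ resolves it.*

The proof is in the Appendix. Theorem 4 of KBH is the case $\mathsf N(\mathbf B)\subseteq\mathsf{Pa}(\mathbf B)$. The analogue in which each target set is available at all of its values is due to Lee, Correa, and Bareinboim (2019) and Kivva et al. (2022). To count interventions, we need the statement for individual values and a prescribed alphabet.

**Definition 4 ($\mathcal F$-bush).** A local distribution is an *$\mathcal F$-bush* if some feasible intervention isolates it, and every feasible intervention that resolves it also isolates it.

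**Theorem 4.** *For every causal graph and every feasible family $\mathcal F$, a set $\mathcal I\subseteq\mathcal F$ is a cover if and only if each $\mathcal F$-bush is isolated by a member of $\mathcal I$.*

*Proof.* Let $\mathcal I$ be a cover. By Lemma 3, an $\mathcal F$-bush is identifiable from $\mathcal F$, and hence from $\mathcal I$. By Lemma 3 again, some member of $\mathcal I$ resolves it. That member is feasible, so it isolates the bush.

Conversely, suppose that each $\mathcal F$-bush is isolated by a member of $\mathcal I$. We show that $\mathcal I$ identifies every $(\mathbf B,\pi)$ that some feasible intervention isolates. This suffices by Lemma 1(a). We use downward induction on $|\mathbf B|$.

If $(\mathbf B,\pi)$ is an $\mathcal F$-bush, Lemma 3 applies. Otherwise some feasible $do(\mathbf s)$ resolves it without isolating it. The member $\mathbf B'$ of $C(\mathbf V\setminus\mathbf S)$ that contains $\mathbf B$ is then strictly larger than $\mathbf B$ and contains no hedge for $\mathbf B$.

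Given a value $\mathbf b$, choose $\mathbf v$ extending $\mathbf b$, $\pi$ and $\mathbf s$. Let $\pi'$ be the restriction of $\mathbf v$ to $\mathsf{Pa}(\mathbf B')$. Since $do(\mathbf s)$ isolates $(\mathbf B',\pi')$, induction shows that $\mathcal I$ identifies $\Pr[\mathbf B'\mid do(\pi')]=\Pr[\mathbf B'\mid do(\mathbf v\setminus\mathbf b')]$. Lemma 2 with $\mathbf W=\mathbf B'$ now gives $Q[\mathbf B](\mathbf v)=\Pr[\mathbf b\mid do(\pi)]$. □

From here on, the feasible family is $\mathcal F_{\mathbf Z}$.

**Definition 5 ($\mathbf Z$-bush).** A C-component $\mathbf B$ is a *$\mathbf Z$-bush* if $\mathsf N(\mathbf B)\subseteq\mathbf Z$ and, for each $A\in\mathsf N(\mathbf B)$, there is a hedge $\mathbf F_A$ for $\mathbf B$ with $(\mathbf F_A\setminus\mathbf B)\cap\mathbf Z=\{A\}$.

**Lemma 5.** *A local distribution $(\mathbf B,\pi)$ is an $\mathcal F_{\mathbf Z}$-bush if and only if $\mathbf B$ is a $\mathbf Z$-bush. This can be tested in polynomial time.*

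*Proof.* Some feasible intervention isolates $(\mathbf B,\pi)$ exactly when $\mathsf N(\mathbf B)\subseteq\mathbf Z$, so assume this. If $\mathbf F_A$ exists, every feasible resolving intervention targets $A$. Hence, if all the $\mathbf F_A$ exist, every such intervention isolates $(\mathbf B,\pi)$.

Suppose that $\mathbf F_A$ does not exist for some $A$. Every hedge meets $\mathsf N(\mathbf B)\subseteq\mathbf Z\setminus\mathbf B$, so every hedge must meet $\mathbf S=\mathbf Z\setminus(\mathbf B\cup\{A\})$. Targeting $\mathbf S$ consistently with $\pi$ then resolves $(\mathbf B,\pi)$ without isolating it.

To test whether $\mathbf F_A$ exists, apply Lemma 2 to $\mathbf V\setminus\mathbf S$. □

For $\mathbf Z=\mathbf V$, the only candidate for $\mathbf F_A$ is $\mathbf B\cup\{A\}$. The condition becomes $\mathsf N(\mathbf B)\subseteq\mathsf{Pa}(\mathbf B)$, and we recover the bushes of KBH.

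**Definition 6 (Pattern).** A *pattern* is a pair $(\mathbf B,\mathbf a)$, where $\mathbf B$ is a $\mathbf Z$-bush and $\mathbf a$ is an assignment of $\mathsf N(\mathbf B)\cap\mathsf{Pa}(\mathbf B)$. An intervention $I=do(\mathbf s)$ *shows* the pattern if $\mathbf B\in C(\mathbf V\setminus\mathbf S)$ and $\mathbf s$ extends $\mathbf a$. Let $t(I,\mathbf B)$ be the number of its targets in $\mathsf{Pa}(\mathbf B)\setminus\mathsf N(\mathbf B)$. The pattern is shown *cleanly* if, in addition, $t(I,\mathbf B)=0$.

An intervention shows at most one pattern whose bush contains a given vertex.

**Corollary 5.1.** *A set $\mathcal I\subseteq\mathcal F_{\mathbf Z}$ is a cover if and only if, for each pattern $(\mathbf B,\mathbf a)$, every assignment of $\mathsf{Pa}(\mathbf B)\setminus\mathsf N(\mathbf B)$ is consistent with a member of $\mathcal I$ that shows the pattern. In particular, a set that shows every pattern cleanly is a cover. Moreover, every cover satisfies*

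$$\sum_{I\in\mathcal I\text{ showing }(\mathbf B,\mathbf a)}q^{-t(I,\mathbf B)}\ \ge\ 1,\tag{2}$$

*so a pattern that a cover shows only once is shown cleanly.*

*Proof.* The equivalence restates Theorem 4 and Lemma 5. For (2), note that $I$ is consistent with a fraction $q^{-t(I,\mathbf B)}$ of the assignments. □

**Example 1.** Take binary variables with edges $A_i\to M_i\to Y$ and $M_i\leftrightarrow A_i\leftrightarrow Y$ for $i=1,\dots,m$, where $m\ge2$. Let $\mathbf Z=\{A_1,\dots,A_m\}$. The $\mathbf Z$-bushes are the sets $\{M_i\}$ and the $2^m$ sets formed by $Y$ and some of the pairs $\{A_i,M_i\}$. The latter all contain $Y$, so a cover needs $2^m$ interventions. One intervention for each subset of $\mathbf Z$ suffices, provided that each $A_i$ receives both values. Thus $\mathsf{mic}(G,\mathbf Z)=2^m$.

In contrast, the only bushes of KBH with $\mathsf N(\mathbf B)\subseteq\mathbf Z$ are $\mathbf V$ and the sets $\{M_i\}$. Three interventions handle all of those.

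## Algorithms for Minimum Intervention Cover

### Reduction to Hypergraph Coloring

KBH color a graph of pairwise conflicts. With restricted manipulation, conflicts need not be pairwise.

**Example 2.** Add a vertex $W$ and the edge $A_1\to W$ to Example 1. Isolating $\{Y\}$ requires targeting $A_1$, at either value. Isolating both local distributions of $\{W\}$ at once requires leaving $A_1$ untargeted. Any two of these three requirements are compatible, but all three are not.

Let $\widehat G$ be the hypergraph whose vertices are the $\mathcal F_{\mathbf Z}$-bushes. Its edges are the sets of two or three bushes that no single feasible intervention isolates.

**Lemma 6.** *$\mathsf{mic}(G,\mathbf Z)$ is the least number of colors in a coloring of $\widehat G$ with no monochromatic edge. An optimal coloring yields a minimum cover.*

*Proof.* Write an intervention as a word over $\Sigma\cup\{*\}$, where $*$ means "not targeted". The feasible interventions that isolate $(\mathbf B,\pi)$ form a product set. Its factor at $X$ is

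- $\{*\}$ if $X\in\mathbf B$ or $X\notin\mathbf Z$;
- $\{\pi(X)\}$ if $X\in\mathsf N(\mathbf B)\cap\mathsf{Pa}(\mathbf B)$;
- $\Sigma$ if $X\in\mathsf N(\mathbf B)\setminus\mathsf{Pa}(\mathbf B)$;
- $\{*,\pi(X)\}$ if $X\in(\mathbf Z\cap\mathsf{Pa}(\mathbf B))\setminus\mathsf N(\mathbf B)$;
- $\Sigma\cup\{*\}$ otherwise.

Suppose that some factors at $X$ have empty intersection. If one of them is a singleton, it is disjoint from another. If none is, they include $\Sigma$ and two different sets of the form $\{*,\sigma\}$. In both cases, at most three of them already have empty intersection.

So a set of bushes has a common isolating intervention exactly when it contains no edge of $\widehat G$. That intervention can be chosen one coordinate at a time. Now apply Theorem 4. □

### An Efficient Approximation Algorithm

Let $\omega$ be the largest number of patterns whose bushes share a vertex. A cover shows these patterns in different interventions, so $\mathsf{mic}(G,\mathbf Z)\ge\omega$. The next lemma extends the enumeration argument of KBH to $\mathbf Z$-bushes.

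**Lemma 7.** *All patterns can be listed in time $\mathrm{poly}(n)\cdot\omega$.*

*Proof.* Fix a vertex $X$. Let $\mathcal N_X$ be the family of sets $\mathsf N(\mathbf B)$, where $\mathbf B$ ranges over the $\mathbf Z$-bushes containing $X$. We recover $\mathbf B$ as the member of $C(\mathbf V\setminus\mathsf N(\mathbf B))$ that contains $X$. Membership in $\mathcal N_X$ can therefore be tested in polynomial time.

The family is closed under taking subsets. To see this, let $\mathbf S\subseteq\mathsf N(\mathbf B)$, and let $\mathbf B'\in C(\mathbf V\setminus\mathbf S)$ contain $X$. Then $\mathbf B'\supseteq\mathbf B$ and $\mathsf N(\mathbf B')=\mathbf S$. For $A\in\mathbf S$, the set $\mathbf F_A\cup\mathbf B'$ is a hedge for $\mathbf B'$, and its only manipulable vertex outside $\mathbf B'$ is $A$.

Thus we can list $\mathcal N_X$ by starting from $\emptyset$ and adding vertices in increasing order. We then list the assignments for each bush found. There are at most $\omega$ patterns for each $X$. □

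Let $\Delta$ be the maximum, over $\mathbf K\in C(\mathbf V)$, of the number of other members of $C(\mathbf V)$ that contain a parent of $\mathbf K$.

**Algorithm 1.**

1. For each pattern $(\mathbf B,\mathbf a)$ with $\mathsf N(\mathbf B)\neq\emptyset$, form an intervention that targets exactly $\mathsf N(\mathbf B)$ and extends $\mathbf a$. Add it to the list $L_{\mathbf K}$, where $\mathbf K\in C(\mathbf V)$ contains $\mathbf B$. Remove duplicates.
2. Color $C(\mathbf V)$ with at most $2\Delta+1$ colors, so that components joined by a directed edge receive different colors.
3. For each color and each $j$, merge the $j$-th entries of the lists of that color into one intervention. Lists with fewer than $j$ entries contribute nothing.
4. Return the merged interventions together with $do(\emptyset)$.

**Theorem 8.** *For every $G$ and $\mathbf Z$, Algorithm 1 returns a cover $\mathcal I$ in time $\mathrm{poly}(n)\cdot\mathsf{mic}(G,\mathbf Z)$. Its size satisfies both*

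$$|\mathcal I|\le\min\{n,(2\Delta+1)p\}\cdot\mathsf{mic}(G,\mathbf Z)\qquad\text{and}\qquad|\mathcal I|\le(2\Delta+1)(q+1)^{p-1}.$$

*Proof.* Any $m$ components span at most $\Delta m$ adjacent pairs, so one of them has at most $2\Delta$ neighbors among them. Greedy coloring therefore carries out Step 2. The running time follows from Lemma 7.

Consider the merged intervention that contains the entry for $(\mathbf B,\mathbf a)$, with $\mathbf B\subseteq\mathbf K$. Inside $\mathbf K$, it targets exactly $\mathsf N(\mathbf B)$. Its other targets are not parents of $\mathbf K$. So it shows the pattern cleanly. The patterns with $\mathsf N(\mathbf B)=\emptyset$ are shown cleanly by $do(\emptyset)$. Hence $\mathcal I$ is a cover.

We have $|\mathcal I|\le1+\sum_{\text{colors}}\max_{\mathbf K}|L_{\mathbf K}|$, where each maximum is over the components of that color. Each vertex of $\mathbf K$ lies in the pattern $(\mathbf K,\emptyset)$ and in at most $\omega-1$ others. So $|L_{\mathbf K}|\le|\mathbf K|(\omega-1)$, which gives the first bound.

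Each $A\in\mathsf N(\mathbf B)$ has a child in $\mathbf F_A\subseteq\mathbf K$. The topologically last vertex of $\mathbf K$ is therefore never targeted. So $|L_{\mathbf K}|\le(q+1)^{p-1}-1$, which gives the second bound. □

**Corollary 8.1.** *If every vertex has at most $d$ observable parents, then $\mathsf{mic}(G,\mathbf Z)\le(2pd+1)(q+1)^{p-1}$, regardless of $n$ and of the out-degrees.*

## Complexity of Minimum Intervention Cover

All lower bounds in this section hold for $\mathbf Z=\mathbf V$. A *bow* from $X$ to $Y$ is the pair of edges $X\to Y$ and $X\leftrightarrow Y$. We first show that the second bound of Theorem 8 is tight within a factor $(q+1)/(q-1)\le3$.

**Theorem 9.** *For all $p\ge2$, $q\ge2$ and $\Delta\ge0$, some graph with these parameters has $\mathsf{mic}(G)\ge(2\Delta+1)(q-1)(q+1)^{p-2}$.*

*Proof.* For each $j$ modulo $2\Delta+1$, take bows from $X^j_1,\dots,X^j_{p-1}$ to $Y^j$. Add directed edges from $X_1^j$ to $Y^{j+1},\dots,Y^{j+\Delta}$. These edges define a tournament on the indices.

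Component $j$ has $q(q+1)^{p-2}$ patterns with $X^j_1\in\mathsf N(\mathbf B)$. For any cover, summing (2) over these patterns and over $j$ gives a total of at least $(2\Delta+1)q(q+1)^{p-2}$.

Fix an intervention, and let $R$ be the set of $j$ for which it targets $X_1^j$. It contributes at most $\sum_{j\in R}q^{-d_j}$ to the total, where $d_j$ is the in-degree of $j$ in the subtournament on $R$. Any $i$ of these in-degrees sum to at least $\binom i2$, with equality for $i=|R|$. So they are majorized by $(0,1,\dots,|R|-1)$. By convexity of $x\mapsto q^{-x}$ (Karamata's inequality), the contribution is at most $\sum_{i\ge0}q^{-i}=q/(q-1)$. Dividing the total by this number gives the bound. □

The next reduction uses the three ways of splitting four rows into two pairs as colors. Seroussi and Bshouty (1988) used this device for binary covering arrays.

**Theorem 10.** *Deciding whether $\mathsf{mic}(G)\le4$ is NP-complete for binary variables, $p=2$, and in-degree plus out-degree at most $10$.*

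*Proof.* Corollary 5.1 can be checked in polynomial time for these graphs, so the problem is in NP. We reduce from 3-coloring a graph $H$ of maximum degree 4, which is NP-complete (Garey, Johnson, and Stockmeyer 1976).

For each vertex $v$ of $H$ and each $i$ modulo 4, take a bow from $X_{v,i}$ to $Y_{v,i}$ and an edge $X_{v,i-1}\to Y_{v,i}$. For each edge $uv$ of $H$, in one fixed orientation, add two vertices:

- $W_{uv}$, with parents $X_{u,0},X_{u,2},X_{v,0},X_{v,2}$;
- $W'_{uv}$, with parents $X_{u,0},X_{u,2},X_{v,1},X_{v,3}$.

Suppose that four interventions, called rows, form a cover. We allow repeated rows. The bow at $(v,i)$ has three patterns, all containing $Y_{v,i}$. At least two of them are shown only once, and hence cleanly. So $X_{v,i-1}$ is untargeted in at least two rows. It must also receive both values, so it is targeted in exactly two rows.

This holds for every $i$. Each row that targets $X_{v,i}$ is therefore the only row showing the corresponding pattern of $\{Y_{v,i}\}$, and so it does not target $X_{v,i-1}$. Consequently, $X_{v,0}$ and $X_{v,2}$ are targeted in the same pair $E_v$ of rows. The variables $X_{v,1}$ and $X_{v,3}$ are targeted in the complementary pair $\overline{E_v}$.

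If $E_v=\overline{E_u}$ for an edge $uv$, match each row to a different parent of $W_{uv}$ that it targets. Give each parent the value opposite to its value in the matched row. This assignment is consistent with no row, contradicting Corollary 5.1. If $E_v=E_u$, the same argument applies to $W'_{uv}$. Hence $v\mapsto\{E_v,\overline{E_v}\}$ is a proper 3-coloring.

Conversely, given a 3-coloring, let $E_v$ be one part of the splitting that corresponds to the color of $v$. Target the variables $X_{v,i}$ in the rows described above, once with each value, and target nothing else. The patterns of $\{Y_{v,i}\}$ are shown cleanly. The pattern of $\{X_{v,i},Y_{v,i}\}$ is shown with both values of its only parent. For an edge $uv$, each of $E_u\cup E_v$ and $E_u\cup\overline{E_v}$ omits a row. These rows show the patterns of $\{W_{uv}\}$ and $\{W'_{uv}\}$ cleanly. So the rows form a cover. □

**Theorem 11.** *Let $\epsilon>0$. Unless P = NP, no algorithm running in time polynomial in $n$ and $\mathsf{mic}(G)$ always finds a cover of size at most $n^{1-\epsilon}\,\mathsf{mic}(G)$. This holds even for $p=q=2$.*

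*Proof.* Let $H$ be a graph with $m$ vertices and chromatic number $\chi$. Take a bow from $X_v$ to $Y_v$ for each vertex $v$. Add $X_u\to Y_v$ and $X_v\to Y_u$ for each edge $uv$. Using an optimal coloring in Step 2 of Algorithm 1 gives $\mathsf{mic}(G)\le2\chi+1$. The supposed algorithm therefore runs in time polynomial in $m$.

Let it return a cover of size $k$. By (2), for each $v$ some member targets $X_v$ and at most $\log_2k$ of the $X_u$ with $u$ adjacent to $v$. Assign $v$ to such a member. The vertices assigned to one member induce a graph of maximum degree at most $\log_2k$.

Greedy coloring of each class now colors $H$ with at most $k(1+\log_2k)=O(m^{1-\epsilon}\log m)\,\chi$ colors. But approximating $\chi$ within $m^{1-\epsilon/2}$ is NP-hard (Zuckerman 2007). □

Without bounds on the graph, the exact problem is much harder.

**Theorem 12.** *Given $G$ and an integer $k$ in binary, deciding whether $\mathsf{mic}(G)\le k$ for binary variables is NEXP-complete. This holds even when the bi-directed edges form a forest. The problem with $\mathbf Z$ as an additional input is also NEXP-complete.*

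The proof is in the Appendix. The first part of the next corollary follows because P ≠ NEXP by the time hierarchy theorem.

**Corollary 12.1.** *No polynomial-time algorithm computes the number $\mathsf{mic}(G)$. Unless EXP = NEXP, no algorithm computes it in time $2^{\mathrm{poly}(n)}$.*

## Summary and Discussion

We have characterized intervention covers for arbitrary feasible families. For any set of manipulable variables, a cover can be found in output-polynomial time with an essentially optimal approximation ratio. Its size is at most linear in the in-degree. The exact problem is NEXP-complete, so unless EXP = NEXP, no exponential-time method can replace the coloring algorithm of KBH.

Two questions remain. First, our size bound is tight in terms of $\Delta$, but a gap remains in terms of the in-degree. For $d\ge2p$, Theorems 8 and 9 place the worst case between $\Omega(d(q+1)^{p-1})$ and $O(pd(q+1)^{p-1})$. Second, we count distinct interventions and assume that their distributions are known exactly. It would be useful to know the tradeoff between the size of a cover and the number of samples needed from each member.

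## Appendix: Proof of Lemma 3

*Soundness.* If $do(\mathbf s)$ resolves $(\mathbf B,\pi)$, apply Lemma 2 with $\mathbf W=\mathbf V\setminus\mathbf S$ and with any $\mathbf v$ that extends $\mathbf s$ and $\pi$. □

*Completeness.* We combine parity checks on spanning trees, as in Shpitser and Pearl (2006), with inclusion–exclusion over hedges.

Let $\mathbf F_1,\dots,\mathbf F_r$ be all the hedges for $\mathbf B$. For $J\subseteq\{1,\dots,r\}$, put $\mathbf F_J=\mathbf B\cup\bigcup_{j\in J}\mathbf F_j$. Choose a bi-directed spanning tree $T_J$ of $\mathbf F_J$. For each $X\in\mathbf F_J\setminus\mathbf B$, choose a child $c_J(X)\in\mathbf F_J$. For each $J$ and each $e\in T_J$, let the unobservable of $e$ carry an independent uniform sign $\varepsilon_{J,e}$.

Fix $h:\Sigma\to\mathbb R\setminus\{0\}$ with $\sum_xh(x)=0$, and fix $\delta>0$. For $X\in\mathbf F_J$, define

$$g_{J,X}=\gamma_{J,X}\;\iota_X\;h(x)\prod_{X':\,c_J(X')=X}h(x')^{-1}.$$

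For $X\in\mathbf B$, the factor $\iota_X$ is the indicator that the parents of $X$ outside $\mathbf B$ agree with $\pi$. For $X\notin\mathbf B$, it is 1. The constants $\gamma_{J,X}$ have absolute value $\delta^{1/|\mathbf F_J|}$, and their product over $X\in\mathbf F_J$ is $(-1)^{|J|}\delta$. The factors $h(x)$ with $X\notin\mathbf B$ cancel in the product, so

$$\prod_{X\in\mathbf F_J}g_{J,X}=(-1)^{|J|}\,\delta\,\psi(\mathbf v),\qquad\psi(\mathbf v):=\mathbb 1[\mathbf v\text{ extends }\pi]\prod_{X\in\mathbf B}h(x).$$

Define a model by

$$\Pr[x\mid\mathsf{pa}(X),\mathbf u]=\frac1q\Big(1+\sum_{J:\,X\in\mathbf F_J}g_{J,X}\prod_{e\in T_J,\ e\ni X}\varepsilon_{J,e}\Big).$$

These numbers sum to 1 over $x$, and they are positive when $\delta$ is small.

Expand the product in (1). In each term, every $X\in\mathbf W$ selects either the constant 1 or an index $J$. Suppose that the vertices selecting some $J$ form a nonempty proper subset of $\mathbf F_J$. Then some edge of $T_J$ has exactly one end among them. Its sign occurs once, so the term has expectation zero.

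All the sets $\mathbf F_J$ contain $\mathbf B$, so a surviving term uses at most one index $J$, and its signs are all squared. Therefore

$$\begin{aligned}Q[\mathbf W](\mathbf v)&=q^{-|\mathbf W|}\Big(1+\delta\,\psi(\mathbf v)\sum_{J:\,\mathbf F_J\subseteq\mathbf W}(-1)^{|J|}\Big)\\&=q^{-|\mathbf W|}\Big(1+\delta\,\psi(\mathbf v)\,\mathbb 1[\mathbf B\subseteq\mathbf W]\prod_{j=1}^r\mathbb 1[\mathbf F_j\not\subseteq\mathbf W]\Big).\end{aligned}$$

If $do(\mathbf s)$ does not resolve $(\mathbf B,\pi)$, the second term vanishes for $\mathbf W=\mathbf V\setminus\mathbf S$ and every $\mathbf v$ that extends $\mathbf s$. On all such interventions, our model agrees with the model of independent uniform variables. For $\mathbf W=\mathbf B$ and $\mathbf v$ extending $\pi$, the second term is nonzero. So the two models disagree on $(\mathbf B,\pi)$. □

## Appendix: Proof of Theorem 12

There are at most $3^n$ interventions, so one can guess a cover and check Corollary 5.1 in exponential time. This proves membership in NEXP.

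For hardness, we use C-components with exactly $k$ patterns. A cover of size $k$ must show each of these patterns once, which prescribes exact counts. The argument is in the spirit of hardness results for tables with prescribed margins (Irving and Jerrum 1994; De Loera and Onn 2006). The latter paper also uses repeated doubling, as we do below.

### A Packing Problem

An instance of PACKING consists of:

- a CNF formula $\Phi$ in which each clause has three distinct variables and each variable occurs in a clause;
- disjoint *blocks* of variables of $\Phi$, each of size $N\ge1$;
- an integer $T\ge6$ in binary, with $T\equiv2\pmod4$.

The question is whether there is a list of $T$ satisfying assignments, with repetitions allowed, in which no block takes any one value more than $M:=2^{N+1}$ times.

**Lemma 13.** *PACKING is NEXP-hard.*

*Proof.* We use the following result of Gottesman and Irani (2013). There is a fixed finite tile set, with horizontal and vertical compatibility relations and a designated tile, for which this problem is NEXP-complete: given $m$ in binary, can the $m\times m$ grid be tiled with the designated tile in its four corners?

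*A system of inequalities.* We build a system over nonnegative integer unknowns. Each inequality says that a sum of distinct unknowns is at most $M$. The unknowns are partitioned into *groups*, and the sum of each group is required to be at most $M$. A solution is *full* if every group sums to exactly $M$.

Let $P$ and $P'$ be subsets of different groups $\Gamma$ and $\Gamma'$. For full solutions, the equation $\sum P=\sum P'$ is equivalent to the two inequalities

$$\textstyle\sum P+\sum(\Gamma'\setminus P')\le M,\qquad\sum P'+\sum(\Gamma\setminus P)\le M.$$

For each cell $x$, create a group with one unknown $y_{x,c}$ for each tile $c$ allowed at $x$. For each such pair $(x,c)$, create its own groups $\{a_j,b_j,s_j\}$ for $0\le j\le N+1$. Impose, in the manner just described,

$$y_{x,c}=a_0+b_0,\qquad a_j=a_{j+1}+b_{j+1},\qquad b_j=a_{j+1}+b_{j+1}\qquad(0\le j\le N).$$

These equations give $y_{x,c}=M(a_{N+1}+b_{N+1})$. They can be satisfied, with all these groups full, exactly when $y_{x,c}\in\{0,M\}$. Finally, impose $y_{x,c}+y_{x',c'}\le M$ for each incompatible placement on adjacent cells. A full solution exists if and only if a tiling exists.

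Take three disjoint copies of the system, with $L$ groups in all, and put $T=LM-2$. A solution with total $T$ is full on at least one copy. Conversely, a full solution can be decreased to total $T$. So a solution with total $T$ exists if and only if a tiling exists.

*Encoding the system.* An unknown is specified by its copy, cell, tile, letter and index $j$. This takes $2\log_2m+\log_2(N+2)+O(1)$ bits. Choose $N=O(\log m)$ large enough that the unknowns have distinct $N$-bit names.

Split the inequalities into $O(N)$ classes. Within a class, the form of the inequality, its tiles and its index $j$ are fixed, and only the copy and the cell vary. For the adjacency inequalities, also fix the direction from $x$ to $x'$ and the parity of the coordinate sum of $x$. The inequalities in one class then involve disjoint sets of unknowns.

Give each unknown one $N$-bit label for each class. The label is the least name in the inequality of that class that contains the unknown. If there is no such inequality, the label is the unknown's own name. Consider a multiset of unknowns. Its multiplicities solve the system if and only if, in each class, every label occurs at most $M$ times.

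A circuit of size polynomial in $\log m$ checks that a name is valid and computes its labels. The standard translation of circuits into 3-CNF gives $\Phi$, with one block holding the label for each class. The number $L$ is also computable in polynomial time. □

### From Packing to Intervention Covers

Let $\Phi$ have $c$ clauses, and put

$$k=5^N(2c+1)\cdot\frac{7T}2.$$

**Modules.** Each maximal C-component of $G$ will be a *module*. A module is a bi-directed tree consisting of a root $Y$, which has no outgoing directed edges, and branches of two kinds.

- A *counter* is a rooted bi-directed tree whose top vertex has a bi-directed edge to $Y$. Each of its vertices has a directed edge to $Y$.
- A *pair* consists of vertices $z^0,z^1$ with $z^0\leftrightarrow Y\leftrightarrow z^1$ and $z^0\to z^1\to Y$.

There are no other edges inside a module. Edges between modules will be directed, so they do not affect which sets are bushes.

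Every bush $\mathbf B$ of a module contains $Y$. Otherwise, the neighbor of $\mathbf B$ on the tree path to $Y$ would be $Y$ or a counter vertex, and neither has a directed edge into $\mathbf B$.

Call a vertex *on* in a pattern if it lies in $\mathsf N(\mathbf B)$. A pattern is formed by an independent choice in each branch. Call the number of choices the *weight* of the branch.

A pair has weight 5. At most one of its vertices is on, because $z^0$ can be on only if its only child $z^1$ is in $\mathbf B$. A vertex that is on takes one of two values.

In a counter, the top vertex is either on or in $\mathbf B$. So the weight of the counter is 2 plus the product of the weights of the subtrees below its top.

**Claim 1.** *For every odd $w\ge3$, a counter of weight $w$ with $O(\log w)$ vertices can be built in polynomial time.*

*Proof.* It suffices to build, for each odd $w'\ge1$, a forest whose weights have product $w'$. For $w'=1$, take the empty forest. If $3$ divides $w'$, add an isolated vertex to a forest for $w'/3$. Otherwise, put a new top vertex above a forest for $w'-2$. At most two subtractions occur before each division. □

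**The graph.** There is an *event* $0$. There is also an event $(C,\tau)$ for each clause $C$ and each of the seven assignments $\tau$ to its variables that satisfy it. Treat each variable outside the original blocks as an *extra block* of size one. The modules are as follows.

- For each event $e$, a *source*. It has a one-vertex counter $D_e$ and a counter of weight $T/2$. It has $3T/2$ patterns, and $D_e$ is on in $T$ of them.
- For each clause $C$, a *window*. It has a counter of weight $2k/(7T)$ with top $W_C$, and a counter of weight $7T/2$. It has $k$ patterns, and $W_C$ is on in $7T$ of them.
- For each block $\beta$, a *table*. It has a pair $z^0,z^1$ for each $z\in\beta$, and a counter of weight $k/5^{|\beta|}$ with top $H_\beta$. It has $k$ patterns.

All these counter weights are odd and at least 3. Add the following directed edges, called *links*:

- $D_0\to W_C$ for each clause $C$;
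- $D_0\to H_\beta$ for each original block $\beta$;
- $D_{C,\tau}\to W_C$ for each event $(C,\tau)$;
- $D_{C,\tau}\to z^{\tau(z)}$ for each event $(C,\tau)$ and each variable $z$ of $C$.

The vertices $D_e$ have no parents, so $G$ is acyclic. By Claim 1, it can be built in polynomial time.

A *schedule* is a list of $k$ rows, each choosing one pattern from every module, with two properties. Every pattern is chosen at least once. For each link $D\to X$, every row with $D$ on has $X$ on. In a schedule, each window pattern and each table pattern is chosen exactly once.

**Claim 2.** *$\mathsf{mic}(G)\le k$ if and only if a schedule exists.*

*Proof.* Given a schedule, turn each row into the intervention that targets exactly its on vertices, at the chosen values. If the tail of a link is targeted, its head is on, and so lies outside the chosen bush. Thus each row shows all its patterns cleanly, and the rows form a cover.

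Conversely, take a cover of size at most $k$. The $k$ patterns of a window or a table all contain its root. So the cover has exactly $k$ members, each member shows one pattern of every such module, and each of these patterns is shown only once. By Corollary 5.1, they are all shown cleanly.

Let each member choose the patterns that it shows. If it shows no pattern of some source, let it choose the pattern of that source in which no vertex is on. Suppose that $D\to X$ is a link and $D$ is on. Then $D$ is targeted, so cleanliness forces $X$ out of the chosen bush of its module. Since $X$ has a bi-directed edge to the root, $X$ is on. □

**Claim 3.** *A schedule exists if and only if the PACKING instance has a solution.*

*Proof.* Take a schedule and a clause $C$. Each of the seven vertices $D_{C,\tau}$ is on in at least $T$ rows. These seven sets of rows are disjoint, because $z^0$ and $z^1$ are never on together. They all lie among the $7T$ rows in which $W_C$ is on, so they partition those rows.

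Now take $T$ rows in which $D_0$ is on. In each of them every $W_C$ is on, and so for every clause $C$ some $D_{C,\tau}$ is on. Hence exactly one vertex of each pair is on, and the superscripts of these vertices form an assignment that satisfies $\Phi$.

For an original block $\beta$, the vertex $H_\beta$ is also on in these rows. Exactly $2^{N+1}$ patterns of its table have both $H_\beta$ and a prescribed vertex of each pair on. So no value of $\beta$ occurs more than $M$ times. This gives a solution of PACKING.

Conversely, let $\sigma_1,\dots,\sigma_T$ be a solution. For $i\le T$, give row $i$ the event $0$ and the events $(C,\sigma_i|_C)$ for all clauses $C$. Then, for each $(C,\tau)$, give that event alone to new rows until exactly $T$ rows have it. At most $T+6cT\le7cT\le k$ rows have events. We choose the patterns one module at a time.

*Sources.* Give the $T$ patterns with $D_e$ on to the $T$ rows that have event $e$. Distribute the other $T/2$ patterns among the other $k-T\ge T/2$ rows, using each at least once.

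*Windows.* Exactly $7T$ rows have an event of the form $(C,\tau)$, and they include all rows with event $0$. Give them the $7T$ patterns with $W_C$ on. Match the remaining patterns with the remaining rows.

*Tables.* If $\beta$ is an original block, first give each row $i\le T$ a pattern in which $H_\beta$ and all $z^{\sigma_i(z)}$ with $z\in\beta$ are on. These patterns can be chosen distinct, since each value of $\beta$ occurs at most $M$ times.

For either kind of block, consider a row that has events but no pattern yet. Its links require at most one vertex of each pair to be on, and they do not involve $H_\beta$. At least $k/5^{|\beta|}-2\ge7cT$ patterns in which $H_\beta$ is not on meet this requirement. So these rows can be given distinct patterns greedily. Match the remaining patterns with the remaining rows.

Every pattern is chosen and every link is respected, so this is a schedule. □

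Lemma 13 and Claims 2 and 3 prove Theorem 12. □
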